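# Minimum Average Cost Clustering in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum average cost clustering partitions $n$ data points under a submodular cost without fixing the number of clusters. Nagano, Kawahara and Iwata computed the optimal clusterings for all parameters with $O(n^2)$ submodular function minimizations, and later work reduced this to $O(n)$ parametric minimizations. Both methods perform $\Omega(n)$ minimizations one after another. We show that polylogarithmically many rounds suffice, each consisting of $O(n)$ independent parametric minimizations. The algorithm is randomized and always exact, and its bounds do not depend on the values of the cost function. For a single Dilworth truncation it needs only ordinary minimizations. We also give deterministic variants, and prove that both the near-linear number of minimizations and the use of parametric ones are necessary.

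## 1 Introduction

Let $V$ be a set of $n\ge 2$ data points, and let $f:2^V\to\mathbb R$ be a nonnegative submodular function with $f(\emptyset)=0$, such as a cut function or an entropy. The cost of a partition $\mathcal P$ of $V$ is $f[\mathcal P]=\sum_{S\in\mathcal P}f(S)$. Nagano, Kawahara and Iwata [11] introduced the minimum average cost (MAC) clustering problem, which minimizes $f[\mathcal P]/(|\mathcal P|-\beta)$ for a parameter $\beta$. Their main theorem solves it for all $\beta$ in $O(n^2\cdot\mathsf{SFM}(n))$ time, where $\mathsf{SFM}(n)$ is the time for one submodular function minimization. The solutions come from Narayanan's principal sequence of partitions [12].

Ding, Sadeghi and Rakotoarivelo [4] computed this sequence with $O(n)$ parametric minimizations, which is the best published bound we know for general $f$. Both algorithms evaluate a Dilworth truncation by the greedy method. That method inserts the points one at a time, and each minimization depends on the preceding ones. So both need $\Omega(n)$ rounds of minimization, however many can be run at once. We know of no earlier sublinear bound for general $f$.

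In this paper, we reduce the number of rounds to $\log^{O(1)}n$, with $O(n)$ minimizations in each round. The total number of minimizations is almost a factor $n$ below that of [11]. It exceeds that of [4] by a polylogarithmic factor, so our gain over [4] is in parallel time, not sequential time. We prove that the total number is optimal up to such a factor. We also prove that, for real-valued $f$, ordinary minimizations alone require $\Omega(n/\log n)$ rounds.

More is known for cut functions of graphs. Kolmogorov [8] computes the sequence with $n$ parametric flow computations, and spanning tree packing has randomized parallel algorithms [13]. The closest result is that of Chandrasekaran and Sagar [3], who need only polylogarithmically many maximum flows when the capacities are polynomially bounded integers. Their method uses flows and spanning trees, which a general submodular function does not provide.

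Section 2 defines the problem and the model of computation. Section 3 derives the main theorem from two procedures, which are constructed in Section 4. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Minimum Average Cost Clustering

### 2.1 Definition

For $\beta\in[0,n)$, a *$\beta$-MAC clustering* is a partition attaining
$$\lambda(\beta)=\min\{f[\mathcal P]/(|\mathcal P|-\beta):|\mathcal P|>\beta\}.$$
For $\lambda\ge0$, put $f_\lambda(S)=f(S)-\lambda$ and $h(\lambda)=\min_{\mathcal P}f_\lambda[\mathcal P]$. The function $h$ is concave and has at most $n$ linear pieces $[\lambda_{j-1},\lambda_j)$.

**Proposition 1** ([11, §2.2]). *We have $\lambda(\beta)=\max\{\lambda\ge0:-\beta\lambda\le h(\lambda)\}$. A partition that attains $h$ throughout the piece containing $\lambda(\beta)$ is a $\beta$-MAC clustering.*

It is therefore enough to find the breakpoints of $h$ and a partition for each piece. We call these data the *principal sequence*.

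Our algorithms access $f$ through *calls*. A call specifies disjoint sets $S_0,S_1,\dots,S_b\subseteq V$, where the *blocks* $S_1,\dots,S_b$ are nonempty, and weights $w\in\mathbb R^b$. These define the submodular function
$$F(X)=f\Big(S_0\cup\bigcup_{i\in X}S_i\Big)+w(X),\qquad w(X)=\sum_{i\in X}w_i .$$

- An *ordinary call* returns the minimum and the largest minimizer of $F$. With $b=0$, it evaluates $f$.
- A *parametric call* returns the same data for $F(X)+\mu|X|$, for all real $\mu$. The minimizers are nested, so there are at most $b$ breakpoints.

We write $\mathsf{PSFM}(n)$ for the time of a parametric call. For some algorithms, such as that of [6], it has the same order as the time of an ordinary call. A *round* is a set of calls whose inputs depend only on earlier rounds. Arithmetic operations and comparisons have unit cost. "With high probability" means with probability at least $1-n^{-c}$, for any chosen constant $c$.

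### 2.2 Structure property

A function $g$ on the nonempty subsets of $E$ is *intersecting submodular* if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ whenever $X\cap Y\ne\emptyset$. The function $f_\lambda$ is an example. The *Dilworth truncation* $\hat g(X)$ is the minimum of $g[\mathcal P]$ over the partitions of $X$, with $\hat g(\emptyset)=0$. Subtracting a modular function from $g$ does not change the optimal partitions.

The next three lemmas are standard uncrossing facts about such a $g$; the first goes back to [12]. We write $X+v$ and $X-v$ for adding and removing an element.

**Lemma 2.** *There is an optimal partition $\Pi(g)$ of $E$ such that every nonempty $X$ with $g(X)=\hat g(X)$ lies in one of its parts.*

*Proof.* Take an optimal partition with the fewest parts, and let $S_1,\dots,S_j$ be the parts meeting $X$. Adding them to $X$ one at a time gives
$$g(S_1\cup\dots\cup S_j)\le\sum_i g(S_i)+g(X)-\sum_i g(X\cap S_i)\le\sum_i g(S_i).$$
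Hence $j=1$. □

Thus $\Pi(g)$ is the unique coarsest optimal partition. Two distinct elements are *joined by $g$* if they share a part of $\Pi(g)$. By Lemma 2, elements joined by a restriction of $g$ are joined by $g$.

Write $\Pi(\lambda)=\Pi(f_\lambda)$. If $\lambda<\lambda'$, then $f_{\lambda'}(X)=\hat f_{\lambda'}(X)$ implies $f_\lambda(X)=\hat f_\lambda(X)$, so $\Pi(\lambda')$ refines $\Pi(\lambda)$. Moreover, $\Pi(0)=\{V\}$, and $\Pi(\lambda)$ consists of singletons for large $\lambda$.

For $v\in B\subseteq E$, let $L(v,B)$ be the largest minimizer of $g(X)$ subject to $v\in X\subseteq B$.

**Lemma 3.** *If $u\in L(v,B)$ and $L(u,B')\subseteq B$, then $L(u,B')\subseteq L(v,B)$.*

*Proof.* The intersection of the two sets is feasible for $(u,B')$, and their union is feasible for $(v,B)$. By submodularity, the union is a minimizer for $(v,B)$. □

For disjoint $G,N\subseteq E$, define $g^N(X)=\min_{Y\subseteq N}g(X\cup Y)$ on the nonempty subsets of $G$. Applying the submodular inequality to the minimizing sets shows that $g^N$ is intersecting submodular.

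**Lemma 4.** *If $g\ge0$ on the subsets of $N$, then $\hat g(G\cup N)\le\widehat{g^N}(G)+\hat g(N)$. If $g$ also vanishes on the singletons of $N$, then elements joined by $g^N$ are joined by $g$.*

*Proof.* Extend each part of $\Pi(g^N)$ by its minimizing subset of $N$, and add the parts of an optimal partition of $N$. These sets cover $G\cup N$ and overlap only inside $N$. Replacing two overlapping sets by their union therefore does not increase the total cost. Repeating this gives a partition, which proves the inequality.

Under the second hypothesis, $\hat g(N)=0$ and every partition of $G\cup N$ costs at least $\widehat{g^N}(G)$. So the constructed partition is optimal, and Lemma 2 applies. □

Every function minimized below arises from $f$ by contraction, restriction, addition of modular and constant terms, and the operation $g\mapsto g^N$. Minimizing it between a nonempty set and a superset is one ordinary call. The largest minimizer is the trace of the set returned.

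## 3 The clustering algorithm

An *instance* is obtained from $(V,f)$ by restricting to a subset and contracting disjoint sets to points. Its number of points is $n'$, while $n$ always denotes $|V|$. We use two procedures on instances.

> **Procedure** FINDPARTITION($\lambda$): returns $\Pi(\lambda)$.

> **Procedure** FINDMEDIAN: for $n'\ge2$, returns $\lambda^*=\max\{\lambda:|\Pi(\lambda)|\le n'/2\}$, the partition $\Pi^-=\Pi(\lambda^*)$, and the partition $\Pi^+$ that equals $\Pi(\lambda)$ for $\lambda$ slightly above $\lambda^*$.

The maximum exists because it is a closed condition that some partition with at most $n'/2$ parts attains $h(\lambda)$. The next lemma is proved in Section 4.

**Lemma 5.** *The procedures can be implemented so that their output is always correct and the following hold.*

1. *With high probability, FINDPARTITION uses $O(\log^8n)$ rounds of $O(n')$ ordinary calls.*
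2. *With high probability, FINDMEDIAN uses $O(\log^{14}n)$ rounds of $O(n')$ calls.*
3. *Both round bounds hold deterministically with $O(n'^2)$ calls per round.*
4. *If $f$ takes integer values in $[0,M]$, $M\ge1$, and $\lambda\le nM+1$ is a multiple of $1/n^2$, then FINDPARTITION can be run deterministically in $O(\log^2n\log(nM))$ rounds of $O(n')$ ordinary calls.*

The outer algorithm is the classical recursion by contraction and restriction [12], applied at a median breakpoint.

---
**Algorithm** HALVE

*Input:* An instance. *Output:* Its principal sequence.

**1:** If $n'=1$, return the trivial partition. Otherwise run FINDMEDIAN.

**2:** In parallel, run HALVE on the instance obtained by contracting the parts of $\Pi^-$, and on each part of $\Pi^+$.

**3:** For $\lambda\le\lambda^*$, use the partitions of the contracted instance. For $\lambda>\lambda^*$, use the union of the partitions of the parts of $\Pi^+$.

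---

**Theorem 6.** *The principal sequence can be computed in each of the following ways.*

*(a) By an always correct randomized algorithm that, with high probability, uses $O(\log^{15}n)$ rounds of $O(n)$ calls.*

*(b) Deterministically, in $O(\log^{15}n)$ rounds of $O(n^2)$ calls.*

*(c) If $f$ takes integer values in $[0,M]$, $M\ge1$, deterministically in $O(\log^2n\log^2(nM))$ rounds of $O(n)$ ordinary calls.*

*Proof.* HALVE is correct because the partitions $\Pi(\lambda)$ are nested. Each new instance has at most $\lceil n'/2\rceil$ points, so the recursion has depth $O(\log n)$. The sum of (size $-\,1$) over the new instances is
$$|\Pi^-|-1+n'-|\Pi^+|\le n'-1.$$
Hence, at each depth, the instances with at least two points have total size at most $2n$. Lemma 5 and a union bound give (a) and (b).

For (c) we bisect the range of $\lambda$, as is done for graphs in [3]. The breakpoints are fractions in $[0,nM]$ with denominators below $n$. So the interior of every piece contains a multiple of $1/n^2$ in $[0,nM+1]$, and it suffices to find $\Pi(\lambda)$ on this grid. Compute it at the middle grid point. Then recurse on the contracted instance with the lower half of the grid, and on the parts with the upper half. The depth is $O(\log(nM))$, and the sizes are bounded as before. □

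Between rounds, the algorithms only perform arithmetic, sorting, and computations of connected components and maximal independent sets [9]. These take polylogarithmic parallel time on polynomially many processors. In (a), they take $n^2\log^{O(1)}n$ operations in total. Together with Proposition 1, this gives our main theorem.

**Theorem 7.** *For every nonnegative real-valued submodular $f$ with $f(\emptyset)=0$, the value $\lambda(\beta)$ and a $\beta$-MAC clustering for all $\beta\in[0,n)$ can be computed exactly, with high probability in $O(\log^{15}n)$ rounds of $O(n)$ calls. The total time is $n\cdot\mathsf{PSFM}(n)\cdot\log^{O(1)}n$, and the parallel time is $\log^{O(1)}n$ times that of one call. The deterministic bounds of Theorem 6 also apply.*

## 4 Finding a partition

We first give a numerical method that approaches $\hat g$ from below. We then use it, with only $O(\log^2n)$ bits of relative precision, to merge many points at once or to insert many points at once.

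### 4.1 Approximating the Dilworth truncation

In this subsection, $g\ge0$ is intersecting submodular on a set $A$ with $|A|\le n$. Merging overlapping sets shows that every cover of $A$ costs at least $\hat g(A)$.

**Lemma 8.** *Given $w\in\mathbb R_+^A$, in $O(\log n)$ rounds of at most $|A|$ calls one can find disjoint sets $F$ with $g(F)<w(F)$ whose union $\Omega$ satisfies $g(X)\ge w(X\setminus\Omega)$ for all nonempty $X\subseteq A$.*

*Proof.* Compute $L_v=L(v,A)$ for every $v$, with respect to $g'=g-w$. Put elements with equal sets $L_v$ in one class. By Lemma 3, $u\in L_v$ implies $L_u\subseteq L_v$, so each $L_v$ is a union of classes.

Suppose that a class $K$ has more than $|A|/2$ elements, and let $F$ be its common set. If $g'(F)<0$, output $F$ and remove all classes inside $F$. Otherwise remove $K$. Then, whether or not such a $K$ exists, recurse in parallel on each remaining class. The depth is at most $1+\log_2|A|$.

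Given $X$, choose $v\in X$ with $L_v$ minimal under inclusion, and put $Y=X\cap L_v$. Then $Y$ lies in the class of $v$. Also $g'(X)\ge g'(Y)$, since $g'(X\cup L_v)\ge g'(L_v)$. So it suffices to show $g'(Y)+w(Y\cap\Omega)\ge0$. There are three cases.

- If we recursed on the class, this holds by induction.
- If the class lies in the output set $F$, the left side is $g(Y)\ge0$.
- Otherwise $g'(Y)\ge g'(L_v)\ge0$. □

The next lemma uses geometrically increasing price thresholds, as in parallel set cover [1].

**Lemma 9.** *Given $\Delta\ge\hat g(A)$ and $0<\delta\le\Delta/2$, in $O(\log^2n\log(\Delta/\delta))$ rounds of at most $|A|$ calls one can find $z\in\mathbb R_+^A$ with $g-z\ge0$ and $\hat g(A)-z(A)\le\delta$.*

*Proof.* Start with $z=0$, $U=A$ and $\delta_0=\Delta/(2n)$. In step $i=0,1,\dots$, let $w$ equal $2^i\delta_0$ on $U$ and zero elsewhere. Apply Lemma 8 to $g-z$ and $w$, remove $\Omega$ from $U$, and raise $z$ by $2^i\delta_0$ on the rest of $U$. This keeps $g-z\ge0$, so $z(A)\le\Delta$.

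An element of $U$ enters step $i$ with $z_v=(2^i-1)\delta_0$. Hence $U$ is empty after $O(\log n)$ steps. The sets $F$ found in all the steps cover $A$, and $w_v=z_v+\delta_0$ in the step where $v$ leaves $U$. Their total cost under the final $g-z$ is therefore at most $z(A)+\Delta/2$. So
$$\hat g(A)-z(A)\le z(A)+\Delta/2,$$
which gives $\hat g(A)-z(A)\le3\Delta/4$. Repeat with $g-z$ and $3\Delta/4$. □

*Proof of Lemma 5(4).* By Edmonds' greedy theorem [5], the marginal values of a normalized submodular function along any ordering form a modular lower bound on it. Let $y$ be this vector for $f$, with $\lambda$ subtracted from every coordinate. Then $f_\lambda-y\ge0$, and its value on the ground set is at most $n\lambda$. Apply Lemma 9 with $\delta=1/(4n^3)$, and put $\rho=f_\lambda-y-z$. Every part $S$ of $\Pi(\lambda)$ has $\rho(S)\le\delta$.

For each $v$, minimize $\rho(X)-2\delta|X|$ over $X\ni v$. If a part $S$ meets the minimizer $X$, then $\rho(X\cup S)\le\rho(X)+\delta$, so $S\subseteq X$. Thus $X$ is a union of parts. Comparison with the part of $v$ gives $\rho(X)\le\delta+2n\delta<1/n^2$.

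If $X$ contained several parts, merging them would increase the cost by a positive multiple of $1/n^2$. But this increase is at most $\rho(X)$. Hence $X$ is the part of $v$. □

### 4.2 Algorithm that finds a partition

Fix $\lambda$, and set
$$\ell=\lceil4\log_2n\rceil,\qquad Q=32n^4,\qquad\varepsilon=1/(8n).$$
We maintain a partition $E$ that refines $\Pi(\lambda)$ and call its parts *atoms*. For nonempty $X\subseteq E$, put
$$\varphi(X)=\varphi_\lambda(X)=f\Big(\bigcup_{S\in X}S\Big)-\sum_{S\in X}f(S)+\lambda(|X|-1).$$
This function is intersecting submodular and vanishes on singletons. The partition $\Pi(\varphi)$ corresponds to $\Pi(\lambda)$, so atoms joined by $\varphi$ may be merged.

A set is *cohesive* if it has at least two elements and value at most $0$. A *circuit* is a minimal cohesive set, and a set is *free* if it contains no circuit. We maintain a free set $N\subseteq E$ and call the other atoms *terminals*.

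**Lemma 10.** *Let $G_0$ be a set of $k$ terminals such that $N+t$ is free for each $t\in G_0$, and let $\psi=\varphi^N$ on $G_0$. There is a procedure with $O(\log^5n)$ rounds of $O(k)$ ordinary calls that reports failure with probability at most $1/2$. Otherwise it returns*

- *some marked elements, each with a partner terminal to which it is joined by $\varphi$,*
- *at most $k/4$ discarded elements, and*
- *a graph $H$ on $G_0$ with at most $4k\ell^2$ edges,*

*such that every circuit of $\psi$ contains a marked element, a discarded element, or both ends of an edge.*

The proof is in §4.3.

---
**Procedure** FINDPARTITION($\lambda$)

*Input:* A real number $\lambda\ge0$. *Output:* $\Pi(\lambda)$.

Start with singleton atoms and $N=\emptyset$. Repeat the following *phase* until no terminal is left, and return $E$.

**1:** For each terminal $t$, compute $S_t=L(t,N+t)$ for $\varphi$. Merge each connected component of the family $\{S_t\}$ into one terminal, removing the absorbed atoms from $N$. Let $G_0$ consist of the terminals formed from a single $S_t$.

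**2:** Apply Lemma 10. If it fails, end the phase.

**3:** If at least $|G_0|/4$ elements are marked, merge each with its partner. Otherwise take the elements of $G_0$ that are neither marked nor discarded and have degree at most $32\ell^2$ in $H$. Add a maximal independent set $U$ of these to $N$.

---

*Proof of Lemma 5(1).* In any partition of $S_t$, the part containing $t$ costs at least $\varphi(S_t)$ and the others cost at least $0$. By Lemma 2, the merges in Step 1 are valid.

Suppose that $t'$ is formed from $S_t$ alone, and let $Y$ be a nonempty subset of the new $N$. The new value of $Y+t'$ equals $\varphi(S_t\cup Y)-\varphi(S_t)$, which is positive because $S_t$ is the largest minimizer. So Lemma 10 applies.

The set $U$ contains no circuit of $\psi$, so $N\cup U$ is free. When the procedure stops, $E$ is free, and hence $E=\Pi(\lambda)$.

Suppose that a successful phase starts with $k_0$ terminals, and let $k=|G_0|$. Step 1 reduces their number by at least $(k_0-k)/2$. Merging partners reduces it by at least $k/8$. In the other case of Step 3, at least $k/2$ elements are neither marked nor discarded, and at most $k/4$ have degree above $32\ell^2$. Thus $|U|\ge k/(132\ell^2)$.

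Each successful phase therefore removes a $1/(132\ell^2)$ fraction of the terminals. By a Chernoff bound, $O(\log^3n)$ phases suffice with high probability. □

### 4.3 Constructing the graph

We now prove Lemma 10. Here circuits and the sets $L(v,B)$ refer to $\psi$, which vanishes on singletons. Every proper nonempty subset of a circuit $C$ has nonnegative value. Therefore
$$\psi(X\cup C)\le\psi(X)\qquad\text{whenever }X\cap C\ne\emptyset.\tag{1}$$
In particular, a circuit inside $B$ is either contained in $L(v,B)$ or disjoint from it.

We keep disjoint *groups* of size at least two, starting with $G_0$ if $k\ge2$. The invariant is that every circuit with no marked element, no discarded element and no edge lies inside a group. One *level* applies the following steps to all groups in parallel.

---
**Procedure** REFINE($G$)

**R1:** Choose $r\in G$ uniformly at random, and add edges from $r$ to all of $G-r$. Compute $s_v=\psi(\{r,v\})$. Mark each $v$ with $s_v\le0$, with partner $r$.

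**R2:** Discard at most $|G|/(4\ell)$ of the other elements of $G-r$. Divide the rest into *bands* $A_1,A_2,\dots$ such that, with $t_j=\min_{v\in A_j}s_v$,
$$s_v\le Q^{4\ell}t_j\quad(v\in A_j),\qquad s_v<t_j/Q\quad(v\in A_i,\ i<j).$$

**R3:** Mark further band elements so that, for every $j$,
$$\psi(X)\ge-\varepsilon t_j\qquad(\emptyset\ne X\subseteq B_j),\tag{2}$$
where $B_j$ consists of $r$ and the unmarked elements of $A_1\cup\dots\cup A_j$.

**R4:** For each unmarked $v\in A_j$, minimize $\varphi(Z)+t_j|Z|/(2n)$ over $\{r,v\}\subseteq Z\subseteq B_j\cup N$. If the minimizer contains a third element of $B_j$, add an edge from $v$ to one such element.

**R5:** Divide the unmarked part of each band into cells by Lemma 13. The cells of size at least two are the new groups.

---

The partners in R1 are valid by Lemmas 2 and 4.

For R2, sort the positive values $s_v$, and cut the list into runs wherever consecutive values have ratio above $Q$. Give $v$ the exponent $\lfloor\log_Q(s_v/b)\rfloor$, where $b$ is the least value of its run. The exponent is less than $|G|$ and can be found by comparisons. Discard a least populated residue class of exponents modulo $4\ell$. Cut the remaining list again wherever consecutive values have ratio above $Q$; the pieces are the bands. No band crosses a run boundary or a discarded exponent, so the required inequalities hold.

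For R3, list the band elements as $v_1,v_2,\dots$ in increasing order of $s_v$. Put
$$P_i=\{r,v_1,\dots,v_i\},\qquad m_{v_i}=\psi(P_i)-\psi(P_{i-1}),\qquad y_v=m_v-s_v,\qquad y_r=0.$$
Then, for every $i$ and every nonempty $X\subseteq P_i$,
$$y(X)\le\psi(X),\qquad\psi(P_i)-y(P_i)=s(P_i-r).\tag{3}$$
Indeed, for $X\not\ni r$, the greedy theorem applied to $X\mapsto\psi(X+r)$ gives $m(X)\le\psi(X+r)$. For $u\in X$, submodularity on $X$ and $\{r,u\}$ gives $\psi(X+r)\le\psi(X)+s_u$. These two facts imply (3). The argument works for any ordering, and uses only that $\psi$ is intersecting submodular, vanishes on singletons, and has $s\ge0$.

As in strongly polynomial submodular minimization [7], we now extract exact information from a small duality gap.

**Lemma 11.** *Step R3 can be carried out, with valid partners, in $O(\log^4n)$ rounds of $O(|G|)$ calls.*

*Proof.* Let $\rho=\psi-y$ and $W_j=\{r\}\cup A_1\cup\dots\cup A_j$. By (3),
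$$\rho\ge0,\qquad \rho(W_j)\le nQ^{4\ell}t_j,\qquad \rho(W_i)\le nt_j/Q\quad(i<j).$$
For all $j$ in parallel, apply Lemma 9 to $\rho^{W_{j-1}}$ on $A_j$, with $\Delta=nQ^{4\ell}t_j$ and $\delta=t_j/Q$. Since $\log(\Delta/\delta)=O(\log^2n)$, this takes $O(\log^4n)$ rounds.

Extend the resulting vector $z^j$ by zero, and put $\rho_j=\rho-z^j$ on $W_j$. Then $\rho_j\ge0$, and Lemma 4 gives
$$\hat\rho_j(W_j)\le\gamma_j:=2nt_j/Q.$$

For $v\in A_j$, let $X_v$ minimize $\rho_j(X)+2\gamma_j|X|$ over $v\in X\subseteq W_j$. Let $S$ be the part of $\Pi(\rho_j)$ containing $v$. Since $\rho_j(S)\le\gamma_j$, we have $\rho_j(X_v\cap S)\le\rho_j(X_v)+\gamma_j$. This forces $X_v\subseteq S$.

If $X_v\ne\{v\}$, mark $v$ and take its partner from $X_v-v$. This is valid by Lemmas 2 and 4. Otherwise, comparison with $S$ gives $\rho_j(\{v\})\le2n\gamma_j$.

For an unmarked $v\in A_i$ with $i<j$, we have $z^i_v\le\rho(W_i)$, and so
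$$\rho_j(\{v\})=\rho_i(\{v\})+z^i_v\le2n\gamma_i+nt_j/Q\le2n\gamma_j.$$
Also $\rho_j(\{r\})=0$. Hence, for $X\subseteq B_j$,
$$\psi(X)\ge(y+z^j)(X)=-\sum_{v\in X}\rho_j(\{v\})\ge-2n^2\gamma_j=-\varepsilon t_j.\qquad\square$$

**Lemma 12.** *A circuit $C$ of unmarked band elements that meets two bands contains an edge added in R4.*

*Proof.* Let $A_j$ be the last band meeting $C$. Take $v\in C\cap A_j$, and take $u\in C$ in an earlier band. By (1), $\psi(C+r)\le s_u<t_j/Q$. Choose $X$ with $X\setminus N=C+r$ and $\varphi(X)=\psi(C+r)$.

Let $Z$ be the minimizer computed for $v$. By (2),
$$\varphi(Z\cap X)\le\varphi(Z)+\varphi(X)-\varphi(Z\cup X)<\varphi(Z)+t_j/Q+\varepsilon t_j<\varphi(Z)+t_j/(2n).$$
So $Z\subseteq X$. Moreover, $\varphi(Z)\le\varphi(X)+t_j/2<t_j\le s_v$, so $Z\setminus N\ne\{r,v\}$. Every third element of $Z\setminus N$ lies in $C$. □

It remains to treat circuits inside one band.

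**Lemma 13.** *Suppose that $\psi\ge-\varepsilon t$ on the subsets of $A$, where $t>0$. One can add edges and find disjoint cells in $A$ such that*

1. *every circuit in $A$ that contains no edge lies in a cell, and*
2. *$\psi(\{u,v\})<t$ whenever $u$ and $v$ share a cell.*

*The procedure runs in steps, each with $O(1)$ rounds of at most $|A|$ calls and at most $2|A|$ new edges, followed by one more round. It takes more than $\ell$ steps with probability at most $\binom{|A|}2 3^{1-\ell}$.*

*Proof.* To *split* a set $K$ means to classify its elements $u$ by the set $L(u,K)$. By (1) and Lemma 3, splitting never separates a circuit.

Start with the single cell $A$, with all elements *active*. One step does the following in every cell $K$ that has an active element.

- Choose an active $q\in K$ uniformly at random. Add edges from $q$ to all of $K-q$.
- For $x\in K-q$, compute $Y_x=L(q,K-x)$. For $u\in K-q$, put
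$$D(u)=\{x\in K-q:u\notin Y_x\},\qquad\kappa(u)=\bigcup_{x\in D(u)-u}D(x).$$
- If $D(u)\ne\{u\}$, choose $\pi(u)\in D(u)-u$ with $|D(\pi(u))|$ maximum, and add the edge $\{u,\pi(u)\}$.
- Make $u$ inactive if $u\notin\kappa(u)$.
- Classify $K-q$ by $\kappa$, and split each class. The resulting sets replace $K$.

When no cell has an active element, split every cell once more.

Clearly $u\in D(u)$. If $x\in D(z)$, then $Y_x\subseteq K-z$, so $Y_x\subseteq Y_z$ by Lemma 3. Consequently $z\in D(u)$ implies $D(z)\subseteq D(u)$. Thus $\kappa(u)$ equals $D(u)$ if another element has the same set $D$, and equals $D(u)-u$ otherwise.

*Property 1.* Let $C\subseteq K$ be a circuit with no edge, so that $q\notin C$. For $x\in(K-q)\setminus C$, the circuit is contained in $Y_x$ or disjoint from it. Hence $Z=D(u)\setminus C$ is the same for all $u\in C$.

Suppose that $u,v\in C$ are distinct and $v\in D(u)$. Then $\pi(u)\notin C$, so $\pi(u)\in Z\subseteq D(v)$. This gives $D(\pi(u))\subseteq D(v)$, and equality holds by the choice of $\pi(u)$. It follows that $\kappa(u)=\bigcup_{x\in Z}D(x)$ for every $u\in C$. So $C$ stays in one cell.

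*Property 2.* Consider the step in which $x$ becomes inactive. Every other $u$ in its new cell has $x\notin\kappa(x)=\kappa(u)\supseteq D(u)-u$, so $u\in Y_x$. Keep this set $Y_x$. It omits $x$, contains the rest of every later cell of $x$, and satisfies $\psi(Y_x)\le\psi(\{q\})=0$.

Let $u$ and $v$ remain together after the last splitting of a cell $K$. Then $X=L(u,K)$ contains both, and $\psi(X)\le0$. For $x\in X\setminus\{u,v\}$ we have $X\cap Y_x=X-x$, and therefore
$$\psi(X-x)\le\psi(X)+\psi(Y_x)-\psi(X\cup Y_x)\le\psi(X)+\varepsilon t.$$
Removing these elements one by one gives $\psi(\{u,v\})\le n\varepsilon t<t$.

*Number of steps.* For distinct active $q,u,v\in K$, say that $q$ *keeps* $\{u,v\}$ if choosing $q$ leaves $u$ and $v$ active in one cell. In that case $u\in\kappa(u)=\kappa(v)\subseteq D(v)$. Also $v\in L(u,K')$ for their class $K'\subseteq K-q$. Using Lemma 3, we obtain
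$$v\notin L(q,K-u),\qquad v\in L(u,K-q).$$
If $u$ also kept $\{q,v\}$, the first relation with $q$ and $u$ exchanged would contradict the second. So in each triple at most one element keeps the other two.

A cell with $c$ active elements therefore leaves at most $\binom c3/c\le\frac13\binom c2$ active pairs in common cells, in expectation. After $\ell-1$ steps, such a pair remains with probability at most $\binom{|A|}2 3^{1-\ell}$. If none remains, one more step removes all active elements. □

*Proof of Lemma 10.* Run $\ell$ levels, allowing $\ell$ steps for each use of Lemma 13. Report failure if these steps do not suffice or if a group remains at the end.

The invariant holds by R1 and Lemmas 12 and 13. The levels discard at most $k/4$ elements, add at most $\ell(2k+2k\ell)\le4k\ell^2$ edges, and take $O(\log^5n)$ rounds.

If $u$ and $v$ stay in one group after REFINE, then Lemma 13 gives
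$$\psi(\{u,v\})<\min\{\psi(\{r,u\}),\psi(\{r,v\})\}.\tag{4}$$
In each triple, (4) holds for at most one choice of $r$. So each level multiplies the expected number of pairs sharing a group by at most $1/3$. The failure probability is at most
$$(\ell+1)\binom n2 3^{1-\ell}\le(\ell+1)\,2^{\ell/2-1}\,3^{1-\ell}<\tfrac12,$$
since $\ell\ge4$. □

### 4.4 Finding the median breakpoint

We use Megiddo's parametric search [10]. A *test* of $c\ge0$ runs FINDPARTITION($c$) and decides whether $c\le\lambda^*$. Polynomially many numbers can be compared with $\lambda^*$ by sorting and $O(\log n)$ tests.

We simulate FINDPARTITION($\lambda$) for an unknown $\lambda$ slightly above $\lambda^*$, so that $c<\lambda$ exactly when $c\le\lambda^*$. A phase examines only finitely many numbers over all its random choices. Hence every real $\lambda>\lambda^*$ close enough to $\lambda^*$ is consistent with that phase, and the preceding analysis applies.

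Outside R3, every call minimizes $\varphi_0(X)+\mu|X|$ up to a constant, where $\mu$ is a known affine function of $\lambda$. We make the call parametric and compare $\mu$ with its breakpoints. This gives the minimizer, and gives the minimum as an affine function of $\lambda$. The comparisons in R1 and R2 are between affine functions, so they too reduce to tests.

Step R3 needs a different treatment, because its weights do not have this form. Write $\psi_\mu=\varphi_\mu^N$, so that $\psi=\psi_\lambda$. For $\mu\le\mu'$,
$$(|X|-1)(\mu'-\mu)\le\psi_{\mu'}(X)-\psi_\mu(X)\le n(\mu'-\mu).\tag{5}$$

**Lemma 14.** *In the simulation, R3 can be carried out for all groups with $O(\log^2n)$ runs of FINDPARTITION at explicit parameters and one further round.*

*Proof.* Let $a\ge0$ be the largest number so far known to be at most $\lambda^*$, and put $\tau=\lambda-a$. The minimizers found in Step 1 and in R1 are constant on $(a,\lambda]$, and each band element has $s_v>0$ on that interval. By continuity and (5), statement (3) therefore applies to $\psi_\mu$ for every $\mu\ge a$. We keep the same sets $P_i$ for all $\mu$.

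Compute the values $s_v^0$ and $m_v^0$ for $\psi_a$. By (5),
$$s_v^0+\tau\le s_v\le s_v^0+n\tau,$$
so $\tau\le t_1$. In each group, compare $\tau$ with $c/Q^2$ and $cQ^2$ for all numbers $c$ of the form $s_v^0$ or $|m_v^0|$. Then choose an explicit $\tau'>\tau$ as follows.

- *Case 1:* $c/Q^2\le\tau\le cQ^2$ for some $c$. By $O(\log n)$ bisection steps, find $\tau'\le\tau+\tau/Q^2$.
- *Case 2:* every $c$ is *small* ($c<\tau/Q^2$) or *large* ($c>Q^2\tau$). Let $c^*$ be the least large number, and put $\tau'=c^*/Q^2$. If there is none, put $\tau'=\infty$.

All groups bisect simultaneously, so this takes $O(\log^2n)$ tests.

Let $\lambda'$ be the least value of $a+\tau'$ over the groups. If it is finite, run FINDPARTITION($\lambda'$) on the instance whose points are the current atoms. Mark each band element that shares a part with another terminal. Since $\lambda'>\lambda$, that terminal is a valid partner.

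Fix a group. If $\mu=a+\tau'$ is finite, then $\mu\ge\lambda'$. By Lemmas 2 and 4, no restriction of $\psi_\mu$ joins an unmarked band element to another element. Thus $\psi_\mu\ge0$ on the subsets of $B_j$, and (5) gives
$$\psi(X)\ge-n(\tau'-\tau)\qquad(X\subseteq B_j).$$
This proves (2) in Case 1. It also proves (2) in Case 2 when the first element of $A_j$ has large $s^0$, because then $t_j\ge c^*=Q^2\tau'$.

It remains to treat Case 2 when that first element has small $s^0$. Then $t_j\le(n+1)\tau\le(n+1)t_1$, so $j=1$. All of $A_1$ has small $s^0$. Otherwise two consecutive values $s_v$ in this band would have ratio above $Q^2/(n+1)>Q$.

We claim that $m_v^0\ge-\tau/Q^2$ for every unmarked $v=v_i\in A_1$. If not, then $m_v^0\le-c^*$, and (5) gives
$$\psi_\mu(P_i)\le\psi_\mu(P_{i-1})-c^*+n\tau'.$$
For $u\in A_1$ we have $\psi_\mu(\{r,u\})\le(n+1)\tau'$. So (3), applied to $\psi_\mu$, gives
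$$\psi_\mu(P_{i-1})\le\hat\psi_\mu(P_{i-1})+n(n+1)\tau'.$$
Since $c^*=Q^2\tau'$, we get $\psi_\mu(P_i)<\hat\psi_\mu(P_{i-1})$. Then $\{v\}$ is not a part of any optimal partition of $P_i$, which contradicts that $v$ is unmarked.

Finally, for $X\subseteq B_1$, applying (3) to $\psi_a$ gives
$$\psi(X)\ge\psi_a(X)\ge\sum_{v\in X-r}(m_v^0-s_v^0)\ge-2n\tau/Q^2\ge-\varepsilon t_1.\qquad\square$$

*Proof of Lemma 5(2) and (3).* A simulated level uses $O(\log^2n)$ explicit runs. There are $O(\log n)$ levels in a phase and, with high probability, $O(\log^3n)$ phases. This gives $O(\log^{14}n)$ rounds.

The final atoms form $\Pi^+$. On these atoms, $\varphi_\mu$ has a cohesive set at $\mu=\lambda^*$ and has none for $\mu>\lambda^*$. Hence $\lambda^*$ is the largest breakpoint of the parametric problems $\min_{X\ni v}\varphi_\mu(X)$, over all atoms $v$. One more run of FINDPARTITION gives $\Pi^-$. This proves (2).

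For (3), choose the $r$ with the fewest pairs satisfying (4), and the $q$ that keeps the fewest pairs. Trying all choices takes $O(n'^2)$ calls per round. The best choice is at least as good as the average, so no phase fails. Maximal independent sets can be found deterministically in polylogarithmic parallel time [9]. □

## 5 Lower bounds

In this section, algorithms access $f$ only through calls and must succeed with probability at least $2/3$.

### 5.1 The number of calls

**Proposition 15.** *For $n\ge5$, finding a $1$-MAC clustering requires at least $(n-1)/30$ calls, even if they are parametric.*

*Proof.* Let $f^\circ(S)=\min\{|S|,2\}-2|S|/n$. Let $f^{uv}$ be obtained from it by lowering the value at $\{u,v\}$ by $1$. Both functions are nonnegative, and each is a matroid rank function minus a modular function.

A partition with $p\ge2$ parts, $b$ of which have rank two, has average cost $(p+b-2)/(p-1)$. So the unique optimum for $f^\circ$ consists of singletons, and the unique optimum for $f^{uv}$ has the part $\{u,v\}$.

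A call distinguishes the two functions only if $\{u,v\}$ is a minimizer for $f^{uv}$ at some $\mu$. We claim that this holds for at most $5n$ pairs. If $S_0\ne\emptyset$, fewer than $n$ pairs contain it. Suppose that $S_0=\emptyset$. At most $n/2$ pairs are blocks, so assume that $u$ and $v$ are singleton blocks.

Absorb $\mu$ and the modular term into the weights. Comparison with $\emptyset$ shows that the lighter of $u,v$ has weight at most $-1/2$. If three further blocks were at least as light, adding them would lower the objective. So the lighter element is among the four lightest blocks, and their order does not depend on $\mu$. This proves the claim.

For a uniformly random pair, runs with $\nu$ calls on $f^\circ$ and $f^{uv}$ differ with probability at most $5n\nu/\binom n2$. This probability must be at least $1/3$. □

### 5.2 Ordinary calls

The next construction adapts the nested hidden layers of Chakrabarty, Graur, Jiang and Sidford [2], who bound rounds of evaluations. We add hidden offsets to make it resist minimization calls.

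**Proposition 16.** *For large odd $n$, computing MAC clusterings for all $\beta$ with polynomially many ordinary calls per round requires $\Omega(n/\log n)$ rounds.*

*Proof.* Let $V$ consist of a point $r$ and $p=(n-1)/2$ pairs, and put $\sigma=2^{-n}$. For each $j$, choose a point $x_j$ of pair $j$ and a number $\omega_j\in[0,1]$, uniformly and independently. Let $X^*=\{x_1,\dots,x_p\}$.

For a subset $S$ of pairs $j,\dots,p$, write $S_j$ for its part in pair $j$ and $S'$ for the rest. With $g_{p+1}=0$, define
$$g_j(S)=\begin{cases}3|S'|&\text{if }S_j=\emptyset,\\-3|S'|&\text{if }|S_j|=2,\\-11n+\omega_j|S'|+\sigma g_{j+1}(S')&\text{if }S_j=\{x_j\},\\11n+1&\text{otherwise.}\end{cases}$$
By induction, $|g_j|\le12n$ and $g_j$ is submodular. Indeed, the marginal value of a later element in the four cases is $3$, $-3$, a number in $[-1,2]$, and $0$, so it decreases as $S_j$ grows. Also, the last two values have a nonnegative sum, while the first two sum to zero. Two later elements are covered by the induction hypothesis.

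Put $\mu_{p+1}=0$ and $\mu_j=-\omega_j+\sigma\mu_{j+1}$, so that $|\mu_j|\le2$. If $S_j=\{x_j\}$, then
$$g_j(S)+\mu_j|S|=-11n+\mu_j+\sigma\big(g_{j+1}(S')+\mu_{j+1}|S'|\big).$$
Otherwise the left side is at least $-5n$. Hence $X^*$ is the unique minimizer of $g(S)+\mu_1|S|$, where $g=g_1$.

For $S\subseteq V-r$, define
$$f(S+r)=g(S)+12n,\qquad f(S)=g(S)+\sum_{v\in S}\big(72n-g(\{v\})\big).$$
This function is nonnegative. It is submodular, being the sum of $g$, a directed cut function and a modular function.

Let $\lambda=72n+\mu_1$. Splitting a part $X\not\ni r$ with $|X|\ge2$ into singletons saves at least $\lambda(|X|-1)-12n(|X|+1)>0$. The partition with the part $X+r$ and all other parts singletons costs $g(X)+\mu_1|X|$ plus a constant. So the unique optimal partition has the part $X^*+r$, and
$$h(\lambda)=f(X^*+r)-\lambda-\mu_1p\in(-2\lambda,0).$$
It is the unique $\beta$-MAC clustering for $\beta=-h(\lambda)/\lambda$, and the only MAC clustering with $p+1$ parts. A correct output therefore reveals $x_p$.

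Give $x_1$ to the algorithm. The values $g(\{v\})$ are then known, and a call to $f$ can be answered by two calls to $g$.

Consider an ordinary call to $g$ that is determined by the data $(x_j,\omega_j)$ for $j\le i$, and let $d\ge2$ with $i+d\le p$. If a set differs from $X^*$ on pair $j$, its value depends only on the data up to $j$. Among the feasible sets that agree with $X^*$ on the first $i+1$ pairs, only the blocks avoiding those pairs can vary. On these sets the objective is
$$\text{constant}+\sum_{\text{chosen }A}(w_A+\theta|A|)+\sigma^{i+1}g_{i+2}(\cdot),\qquad\theta=\sum_{j\le i+1}\sigma^{j-1}\omega_j.$$

Since $\omega_{i+1}$ is uniform, every block has $\big|w_A+\theta|A|\big|>24n\sigma^{i+1}$, except with probability $48n^2\sigma$. In that event the signs of these numbers determine the unique best such set, independently of the later data. That set agrees with $X^*$ on pairs $i+2,\dots,i+d$ with probability at most $2^{1-d}$. So, except with probability $48n^2\sigma+2^{1-d}$, the answer equals a prediction made from the data up to $i+d$.

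Choose $d=O(\log n)$ so that these probabilities sum to at most $1/10$ over all calls in $n$ rounds. Run the algorithm on the predicted answers. After fewer than $p/d-1$ rounds, its output is independent of $x_p$. It agrees with the true run with probability at least $9/10$. So the algorithm succeeds with probability at most $3/5$. □

## 6 Concluding remarks

All MAC clusterings can be computed in polylogarithmically many rounds of submodular minimization, with a nearly optimal number of calls. For ordinary calls and real-valued costs, Lemma 5(1) and Proposition 16 separate two tasks: one value of the Dilworth truncation takes polylogarithmically many rounds, while the whole sequence takes almost linearly many.

These results are reductions. They do not make a single minimization highly parallel, which is impossible for general evaluation oracles [2]. We have not optimized the exponents of the logarithms. It remains open whether a deterministic algorithm for real-valued costs can achieve polylogarithmically many rounds with $O(n)$ calls in each.
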